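\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,enumitem,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\trho}{\tilde{\rho}}
\newcommand{\hrho}{\hat{\rho}}
\DeclareMathOperator{\kl}{kl}

\title{Square-Root and Negative Regret for CTR Prediction\\ with Non-Myopic Advertisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

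\begin{abstract}
We study a seller who runs $T$ pay-per-click auctions among $n$ advertisers, must learn their click-through rates (CTRs), and is compared in revenue with the VCG auction that knows them. Feng, Liaw and Zhou showed that regret $\tO(\sqrt T)$ is attainable if the advertisers are myopic, and regret $-\Omega(T)$ if in addition the values are static and the best ad leads by a gap. For non-myopic advertisers with changing values, the best bound known to us is $\tO(T^{2/3})$.

We show that neither myopia nor static values are needed once values come in increments, such as whole cents. If distinct values differ by a factor of at least $1+\delta$, one mechanism is exactly truthful for every degree of patience and has regret $O(\sqrt{nT})+\tO(n/\delta^2)$ for adversarial values and arbitrary CTRs. Each round with a gap makes a negative contribution to this bound. We prove that both terms are necessary for $\delta\ge(n/T)^{1/3}$, up to logarithms in the second, and that without increments any positive discount factor forces regret $\Omega(T^{2/3})$. For myopic advertisers with real values we obtain the optimal worst-case regret $O(\sqrt{nT})$ together with the optimal rate of negative regret.
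\end{abstract}

\section{Introduction}\label{sec:intro}

In a pay-per-click auction an advertiser bids for clicks, while the seller allocates impressions. The two are linked by the ad's \emph{click-through rate} (CTR). If ad $i$ has CTR $\rho_i$ and values a click in round $t$ at $v_{i,t}$, then an impression is worth $\rho_iv_{i,t}$, a quantity called its eCPM. A seller who knows the CTRs can run the Vickrey--Clarke--Groves (VCG) auction and earn the second highest eCPM in every round. A seller who does not know them must learn them from the ads she shows. Her \emph{regret} is the VCG revenue minus her own.

The main theorem of \citet{FLZ23} concerns \emph{myopic} advertisers, who ignore the effect of a bid on later auctions. It gives a mechanism with two guarantees. The regret is $\tO(\sum_i\sqrt T/\rho_i)$ for adversarial values. It is at most $-0.05\,\zeta T+O(\log T)$ for static values, where $\zeta>0$ is the gap between the two highest eCPMs. \citet{ZL24} improved the first bound to $O(n\sqrt{T\log T})$, again for myopic advertisers.

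Myopia is a strong assumption here. A bid decides which ad is sampled, and the samples decide future prices. When advertisers take this into account and their values change, the standard solution is to explore first and then freeze the estimates, at a regret of $\tO(n^{1/3}T^{2/3})$ \citep{DK09}. \citet{FLZ23} ask whether $o(T^{2/3})$ is possible at least for advertisers who discount the future by a factor $\gamma\in(0,1)$.

\subsection{Our Results}

Values lie in $[0,1]$ and are fixed in advance by an adversary. We write $s_t$ for the second highest eCPM in round $t$, and $\zeta_t$ for its distance from the highest.

\paragraph{Non-myopic setting.}
Call a set of possible values \emph{$\delta$-separated} if any two of its elements differ by a factor of at least $1+\delta$. The grid $\{0,\delta,2\delta,\dots,1\}$ is an example, and so is a geometric grid. Our main result extends both guarantees of \citet{FLZ23} to fully patient advertisers on such sets, and extends negative regret to values that change in every round. Theorems~\ref{thm:main} and~\ref{thm:lb} and Proposition~\ref{prop:gain} give the formal statements.

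\begin{theorem}[Informal]
Suppose that values and bids lie in a $\delta$-separated set. There is a mechanism, exactly truthful for myopic, discounting and fully patient advertisers alike, with the following guarantees for all CTRs.
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item The worst-case regret is $O(\sqrt{nT})+\tO(n/\delta^2)$.
\item For every sequence of values, $\sum_t\min\{\zeta_t/2,\ \delta s_t/15\}$ may be subtracted from this bound.
\end{enumerate}
On the grid of step $\delta$ with $n\ge4$, every individually rational mechanism that is truthful for fully patient advertisers has worst-case regret $\Omega(\sqrt{nT}+\min\{n/\delta^2,\ n^{1/3}T^{2/3}\})$. The order $\delta$ of the gain per round cannot be improved either.
\end{theorem}

For fixed $n$ and $\delta$, then, patience costs the seller only a constant factor in worst-case regret. The regret is $-\Omega(T)$ as soon as $\zeta_t$ and $s_t$ are bounded away from zero in a constant fraction of the rounds. Together with the mechanism of \citet{DK09}, which covers very fine grids, the theorem determines the minimax regret for every grid step up to logarithmic factors.

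Separation is an additional hypothesis, and it applies to the values as well as the bids. It cannot be dropped: for real values we prove a lower bound of $\Omega(n^{1/3}T^{2/3})$ for \emph{every} $\gamma>0$. This settles the question of \citet{FLZ23} for exactly truthful mechanisms. The answer is yes on any fixed grid, even for $\gamma=1$, and no for real values.

\paragraph{Myopic setting.}
For myopic advertisers we sharpen both guarantees without any separation (Theorem~\ref{thm:myopic}). A deterministic mechanism has worst-case regret at most $23\sqrt{nT}$. This improves on \citet{ZL24} by a factor of order $\sqrt{n\log T}$ and matches their lower bound. For static values the same mechanism has regret $-\zeta T+O(\log T)$, which raises the coefficient $0.05$ to the best possible value $1$. This part is much simpler than the non-myopic one.

\subsection{Techniques}

We use two sets of estimates. Coarse estimates, which an advertiser cannot influence, set the prices. Precise estimates, which she can influence, are used only where she earns nothing.

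Suppose first that the CTRs are known up to a relative error of a small multiple of $\delta$. Quote each advertiser a price slightly above her VCG price. If someone bids more than her quote, she wins and the seller earns more than VCG. If nobody does, the two best ads are nearly tied, and each bids within a factor $1+\delta/2$ of its quote. Only one possible value lies in such a window. The seller now picks two ads that bid in their windows, tosses a fair coin between them, and charges the winner \emph{her bid}. A truthful advertiser gets zero utility from this, so she does not care how the two ads are picked. The seller may therefore pick them by upper confidence bounds (UCB) computed from all past clicks. An advertiser with a higher value does not want to bid into the window, since that halves her chance of winning and at most doubles her margin. The coin costs nothing against the benchmark, because VCG earns only the second highest eCPM.

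It remains to obtain the coarse estimates. An initial exploration phase would need about $\sum_i1/(\rho_i\delta^2)$ rounds, which is too many when some CTR is small. We would like to explore such an ad only in rounds where little revenue is at stake, but this makes the data depend on the bids. We therefore give each advertiser her own \emph{clock}, driven only by the bids of the others, and compute her quote from the samples that her clock allows. Three further ingredients make this work. Nested confidence intervals keep the quotes compatible although the clocks disagree. An ad's bids are hidden from all clocks for as long as it can still receive free impressions. Finally, a random price floor lets winners pay for exploration in expectation, and lets us charge the remaining losses to the progress of the slowest clock.

For the lower bound we raise an advertiser's values from zero along two paths: in all rounds together, and one round at a time from last to first. Truthfulness makes the two paths agree up to the grid step. On the second path, each round is raised while all earlier values are still zero. So the mechanism must treat an ad that has been competing almost as it treats a newcomer.

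\subsection{Related Work}

The closest works are \citet{FLZ23} and \citet{ZL24}. The latter treat a contextual model and also prove an $\Omega(\sqrt{nT})$ lower bound for second-price auctions with estimated CTRs. The former also give a mechanism with negative regret for non-myopic advertisers. It requires static values, and the seller must know either the values or their gap beforehand. Ours requires neither. The observation that overestimating the runner-up produces negative regret is theirs.

Truthful bandit mechanisms were introduced by \citet{DK09} for revenue and \citet{BSS14} for welfare. Their $\Omega(T^{2/3})$ lower bounds concern real bids and truthfulness for every realization of the clicks. Like \citet{FLZ23}, we define truthfulness through expected utility. \citet{BKS15} reach $\tO(\sqrt T)$ with randomization, and \citet{HS26} extend this to adversarial clicks. In both papers an advertiser bids once for the whole horizon and the objective is welfare. Other work ignores near ties in the regret \citep{PBPSN17} or relaxes truthfulness \citep{XKA23}. \citet{CFZ26} study the trade-off between regret and incentive error in procurement when payments are learned in a bid-independent phase. For learning against discounting agents, see \citet{ARS13} and \citet{HLNW22}.

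Several of our tools have precedents. It is classical that the allocation does not determine the payments on a finite type space; see, e.g., \citet{E07}. Making a buyer's stage utility independent of her earlier reports is a principle behind the bank account mechanisms of \citet{MPTZ16}. Our UCB index and its analysis are a variant of MOSS \citep{AB09}. Randomizing between two leading arms appears, for a different purpose, in \citet{R16}. The comparison of paths in our lower bound is an instance of cyclic monotonicity \citep{R87}.

\section{Model and Preliminaries}\label{sec:model}

There are $n\ge2$ ads, one slot, and a known number $T\ge n$ of rounds. Ad $i$ has an unknown CTR $\rho_i\in(0,1]$ and private values $v_{i,t}$ in a known set $V\subseteq[0,1]$. In round $t$ the mechanism receives bids $b_{i,t}\in V$, shows at most one ad $A_t$, and charges it a price $\pi_t$ if it is clicked. These choices may be random and may depend on the past. We write $u_{i,t}$ for the expected value minus payment of advertiser $i$ in round $t$.

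\begin{definition}[Incentive compatibility]
A mechanism is \emph{stage-IC} if, after every history and for all current bids of the others, bidding $v_{i,t}$ maximizes the expected utility of advertiser $i$ in round $t$. For $\gamma\in(0,1]$, it is \emph{$\gamma$-IC} if, for all CTRs, all values of $i$ and all fixed bid sequences of the others, bidding truthfully in every round maximizes $\sum_t\gamma^tu_{i,t}$. It is \emph{global-IC} if it is $1$-IC.
\end{definition}

\begin{definition}[Individual rationality]
A mechanism is \emph{IR} if a truthful advertiser always has $u_{i,t}\ge0$.
\end{definition}

Stage-IC, global-IC and IR are as in \citet{FLZ23}. Our mechanisms satisfy the stronger condition $0\le\pi_t\le b_{A_t,t}$ in every realization.

\paragraph{Valuation Generation.}
The values are arbitrary and fixed before round $1$; Remark~\ref{rem:adaptive} treats adaptive adversaries. They are \emph{static} if $v_{i,t}$ does not depend on $t$. For $\delta\in(0,1]$, the set $V$ is \emph{$\delta$-separated} if $v'\ge(1+\delta)v$ whenever $v'>v$ are in $V$. When $1/\delta$ is an integer we write $V_\delta=\{0,\delta,\dots,1\}$.

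\paragraph{Regret.}
Let $i_t\ne j_t$ be ads with the highest and second highest eCPM in round $t$. Call these eCPMs $a_t$ and $s_t$, and put $\zeta_t=a_t-s_t$. Under truthful bidding the regret is
\[
R_T=\sum_{t=1}^Ts_t-\E\sum_{t=1}^T\rho_{A_t}\pi_t .
\]
Here and below, a term indexed by $A_t$ is zero if the slot is empty.

\paragraph{UCB estimates.}
We draw in advance a \emph{tape} of independent Bernoulli$(\rho_i)$ variables for each ad. The $k$th impression of ad $i$ reveals the $k$th entry. Let $\hrho_i(k)$ be the mean of the first $k$ entries. With $\tau=T/n$, define
\[
\trho_i(0)=1,\qquad \trho_i(k)=\hrho_i(k)+\beta_k,\qquad \beta_k=\sqrt{\ln(1+\tau/k)/k}\quad(k\ge1).
\]
Let $\trho_{i,t}=\trho_i(k)$, where $k$ counts the impressions of ad $i$ before round $t$. The errors in the two directions are
\[
Z_i=\sup_{k\ge0}\,(\rho_i-\trho_i(k))_+,\qquad Y_t=(\trho_{A_t,t}-\rho_{A_t})_+ .
\]
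The following estimate is proved in Appendix~\ref{app:facts}.

\begin{lemma}\label{lem:index}
For every mechanism, every $\tau>0$ and every $x\in(0,1]$,
\[
\E(Z_i-x)_+\le\frac4{\tau x},\qquad \E\sum_t(Y_t-x)_+\le\frac{8n\ln(e+\tau x^2)}{x}.
\]
In particular, for $\tau=T/n$ we have $T\,\E Z_i\le5\sqrt{nT}$ and $\E\sum_tY_t\le12\sqrt{nT}$.
\end{lemma}

\section{A UCB-style Mechanism for Non-Myopic Advertisers}\label{sec:main}

Throughout this section $V$ is $\delta$-separated. The parameters of the mechanism are
\[
\lambda=e^{\delta/15},\qquad \kappa=6\min\{1/\delta,\ \ln T\},\qquad
\sigma(N)=\frac{2^{14}\,n\ln T}{\delta^2(N+1)}\quad(N=0,1,\dots).
\]
We will use that
\begin{equation}\label{eq:lambda}
\lambda\ge1+\delta/15,\qquad \lambda\ge(1-\delta/32)^{-2},\qquad \lambda^6\le1+\delta/2,\qquad \lambda^{4\kappa}\le5 .
\end{equation}

The coarse estimates are intervals $I_j(N)=[L_j(N),U_j(N)]$, which describe what is known about $\rho_j$ after $N$ exploration rounds. Put $C_j(0)=[0,1]$ and
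\[
C_j(k)=\Bigl\{r\in[0,1]:\ \bigl|\sqrt r-\sqrt{\hrho_j(k)}\bigr|\le\sqrt{2\ln T/k}\Bigr\}\qquad(k\ge1).
\]
Start from $I_j(0)=[0,1]$. Call ad $j$ \emph{resolved at $N$} if $U_j(N)>\sigma(N)$, and in that case let $I_j(N+1)=I_j(N)$. Otherwise let
\[
I_j(N+1)=I_j(N)\cap C_j(\lfloor(N+1)/n\rfloor),
\]
or the single point $U_j(N)$ if this intersection is empty. The intervals are nonempty and nested, and they are functions of the tape of ad $j$ alone. No ad is resolved at $0$. Since $\sigma$ decreases, a resolved ad stays resolved.

Algorithm~\ref{alg:main} keeps a clock $N_i$ for each ad. In it, $c_i$ bounds the competition that ad $i$ faces, $f_i$ is a random floor, and $P_i$ is the price quoted to $i$. Division by zero gives $\infty$.

\begin{algorithm}[ht]
\caption{Clock auction with UCB tie-breaking}\label{alg:main}
\begin{algorithmic}[1]
\State Set $N_i=0$ for all $i\in[n]$.
\For{$t=1,\dots,T$}
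\State Collect bids $b_i=b_{i,t}$. Let $N^*=\max_iN_i$.
\State Draw independently $\xi_t$ uniform on $[0,1]$ and $G_t\ge1$ with $\Pr[G_t\ge g]=g^{-\kappa}$.
\State For each $i$, compute
\[
c_i=\max\Bigl\{\sigma(N_i),\ \max_{j\ne i}U_j(N_i)\,b_j\Bigr\},\qquad f_i=G_t\,\sigma(N_i),\qquad Q_i=\frac{\lambda\max\{c_i,f_i\}}{L_i(N_i)}.
\]
\State Call $i$ \emph{paused} if $c_i<\xi_tf_i$. Set $P_i=\infty$ if $i$ is paused and $P_i=Q_i$ otherwise.
\If{some ad with clock $N^*$ is paused} \Comment{exploration round}
\State Show ad $1+(N^*\bmod n)$ for free if it is unresolved at $N^*$; otherwise show nothing.
\ElsIf{$b_i>P_i$ for some $i$} \Comment{clear round}
\State Show ad $i$ at price $P_i$.
\Else \Comment{tie round}
\State Call $i$ a \emph{contender} if $P_i\le(1+\delta/2)\,b_i$.
\State Select the two contenders with largest $\trho_{i,t}b_i$ (all of them if there are fewer than two).
\State Using a fair coin, show each selected ad with probability $1/2$, at a price equal to its bid.
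\EndIf
\State Add one to the clock of every paused ad.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is IR, stage-IC, and $\gamma$-IC for all $\gamma\in(0,1]$. For all CTRs and all values in $V$,
\[
R_T\le-\sum_{t=1}^T\min\Bigl\{\frac{\zeta_t}2,\ \frac{\delta s_t}{15}\Bigr\}
+O\Bigl(\sqrt{nT}+\frac{n\ln^3T}{\delta^2}+n\ln^6T\Bigr),
\]
where the implied constant is absolute.
\end{theorem}

\subsection{Incentive Compatibility}

We first check that the algorithm is well defined. Exact truthfulness needs this for all tapes, including those on which the confidence intervals fail.

\begin{lemma}\label{lem:feasible}
For all tapes and bids, the algorithm uses only tape entries that it has already observed. If $b_i>P_i$, then the round is clear and no other ad bids above its quote.
\end{lemma}

\begin{proof}
The largest clock $N^*$ increases, by one, exactly in exploration rounds. If ad $j$ is unresolved at $N$, it is unresolved at $0,\dots,N$. It is therefore shown at least $\lfloor(N+1)/n\rfloor$ times in the first $N+1$ exploration rounds. So $I_j(N)$ can be computed for every $N\le N^*$.

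Put $r_j=U_j(N^*)$. By nesting, $L_j(N_i)\le r_j\le U_j(N_i)$ for all $i$ and $j$. If $b_i>P_i$, then
\[
r_ib_i>\max\{c_i,f_i\}\ge r_jb_j\qquad\text{for all }j\ne i,
\]
which can hold for only one $i$. Suppose in addition that an ad $k$ with $N_k=N^*$ is paused. Then $k\ne i$, because $P_k=\infty$. Hence $r_ib_i\le c_k<f_k\le f_i$, a contradiction.
\end{proof}

Let $P_{i,t}$ be the quote of ad $i$ in round $t$. Let $F_{i,t}$ be the indicator that round $t$ is an exploration round in which ad $i$ is shown.

\begin{lemma}\label{lem:indep}
Fix the tapes, the variables $(\xi_t,G_t)_{t\le T}$, and the bids of all ads other than $i$. Then $P_{i,t}$ and $F_{i,t}$ do not depend on any bid of ad $i$.
\end{lemma}

\begin{proof}
Given $N_i$, the quantities $c_i,f_i,Q_i$ and the decision to pause $i$ do not involve the bids of $i$. By induction on $t$, neither does $N_i$ or $P_{i,t}$.

For $F_{i,t}$, compare two runs with different bids of $i$. Suppose that all clocks agree at the start of round $t$ and that $i$ is unresolved at $N^*$. Then $i$ is unresolved at every $N_j$, so $U_i(N_j)b_i\le\sigma(N_j)$ and $b_i$ has no effect on any $c_j$. The two runs thus pause the same ads, have the same $F_{i,t}$, and begin round $t+1$ with the same clocks. This continues until $i$ is resolved at $N^*$. From then on $F_{i,t}=0$ in both runs.
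\end{proof}

\begin{proposition}\label{prop:ic}
Fix the bid sequences of the other advertisers. For every strategy of advertiser $i$, adaptive or not, and every round $t$,
\begin{equation}\label{eq:ic}
u_{i,t}\le\rho_i\,\E\bigl[(v_{i,t}-P_{i,t})_++v_{i,t}F_{i,t}\bigr],
\end{equation}
with equality if she bids truthfully in round $t$. Consequently the mechanism is IR, stage-IC, and $\gamma$-IC for all $\gamma\in(0,1]$.
\end{proposition}

\begin{proof}
Write $v=v_{i,t}$, $b=b_{i,t}$ and $P=P_{i,t}$. The next entry of the tape of $i$ is independent of everything observed so far, so $u_{i,t}=\rho_i\E[\ind{A_t=i}(v-\pi_t)]$. We average $\ind{A_t=i}(v-\pi_t)$ over the fair coin of round $t$, holding everything else fixed.

If $F_{i,t}=1$, the average is $v$. If $b>P$, it is $v-P$ by Lemma~\ref{lem:feasible}. In all other cases it can be positive only if $i$ is a contender in a tie round and $v>b$, and then it is at most $(v-b)/2$. Separation gives $v-b\ge\delta b$, and a contender has $P-b\le\delta b/2$. Therefore
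\[
v-P=(v-b)-(P-b)\ge(v-b)/2 .
\]
This proves \eqref{eq:ic}.

Now let $b=v$. If $v>P$, the round is clear, $F_{i,t}=0$, and the average is $v-P$. If $v\le P$, the average is $vF_{i,t}$, since a tie round charges the bid. So equality holds.

By Lemma~\ref{lem:indep}, the right side of \eqref{eq:ic} is the same for all strategies. Truthful bidding therefore maximizes all the $u_{i,t}$ simultaneously and makes them nonnegative. The same comparison, conditioned on the history before round $t$, gives stage-IC.
\end{proof}

\subsection{Adversarial Valuation}

From now on bids are truthful. The proof of the regret bound rests on three lemmas, which are proved in Appendix~\ref{app:main}. Let $\cE$ be the event that $\rho_j\in C_j(k)$ for all $j$ and all $k\le T/n$. It depends only on the tapes.

\begin{lemma}\label{lem:coarse}
We have $\Pr[\cE]\ge1-2/T$. On $\cE$, in every round and for every ad $i$, writing $e_j=\rho_jv_{j,t}$,
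\begin{gather}
\max_{j\ne i}e_j\le c_i\le\max\Bigl\{\sigma(N_i),\ \lambda\max_{j\ne i}e_j\Bigr\},\label{eq:c}\\
L_i(N_i)\le\rho_i,\qquad\text{and}\qquad L_i(N_i)\ge\rho_i/\lambda\ \text{ if }\ e_i>\sigma(N_i).\label{eq:L}
\end{gather}
\end{lemma}

Let $\bar\sigma_t=\sigma(\min_iN_i)$ at the start of round $t$, so that $G_t\bar\sigma_t$ is the largest floor. Call round $t$ \emph{low} if $a_t\le\lambda^3G_t\bar\sigma_t$. Our revenue target for the round is
\[
g_t=s_t+\min\{\zeta_t/2,\ \delta s_t/15\}\le a_t .
\]
The next lemma says that rounds that are not low meet the target up to the UCB errors. The one after it says that low rounds carry little revenue in total.

\begin{lemma}\label{lem:ordinary}
Condition on tapes in $\cE$, on the first $t-1$ rounds, and on a value of $G_t$ for which round $t$ is not low. Then $\E[\rho_{A_t}\pi_t+Y_t]\ge g_t-Z_{i_t}-Z_{j_t}$.
\end{lemma}

\begin{lemma}\label{lem:low}
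Conditioned on any tapes in $\cE$,
\[
\E\sum_ta_t\ind{t\text{ is low}}=O\bigl(\sqrt{nT}+n\delta^{-2}\ln^3T+n\ln^6T\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The incentive properties are Proposition~\ref{prop:ic}. Revenue is never negative, so any round misses its target by at most $a_t\le1$. We use this bound outside $\cE$ and in low rounds, and Lemma~\ref{lem:ordinary} elsewhere:
\[
\sum_tg_t-\E\sum_t\rho_{A_t}\pi_t
\le T\Pr[\cE^c]+\E\sum_t(Z_{i_t}+Z_{j_t}+Y_t)+\E\sum_ta_t\ind{\cE,\ t\text{ is low}} .
\]
The first term is at most $2$. The ads $i_t$ and $j_t$ are not random, so the second term is at most $22\sqrt{nT}$ by Lemma~\ref{lem:index}. Lemma~\ref{lem:low} bounds the third. The left side equals $R_T+\sum_t\min\{\zeta_t/2,\delta s_t/15\}$.
\end{proof}

\paragraph{Remark.}
For static positive values with a gap, and fixed $n$ and $\delta$, the theorem gives $R_T=-\Omega(T)$. The mechanism is not told the values, the gap, the discount factors, or that the values are static.

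\section{Lower Bound Results}\label{sec:lb}

We now show that the dependence of Theorem~\ref{thm:main} on $\delta$ is essentially the right one. The bounds apply to all randomized mechanisms.

\begin{theorem}\label{thm:lb}
Let $T\ge n\ge4$. The following hold with absolute constants.
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item Every IR mechanism on $V_\delta$ or on $[0,1]$ has worst-case regret $\Omega(\sqrt{nT})$.
\item Every IR and global-IC mechanism on $V_\delta$ has worst-case regret $\Omega(\min\{n/\delta^2,\ n^{1/3}T^{2/3}\})$.
\item For every $\gamma\in(0,1]$, every IR and $\gamma$-IC mechanism on $[0,1]$ has worst-case regret $\Omega(n^{1/3}T^{2/3})$.
\end{enumerate}
\end{theorem}

Part 1 is essentially due to \citet{ZL24}; we include it because it comes from the same construction. Truthfulness enters the other parts through the following lemma.

\begin{lemma}\label{lem:paths}
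Consider a $\gamma$-IC mechanism on $V_\delta$. Fix the CTRs, an ad $i$, the bids of all other ads, and a block $B$ of $\ell$ consecutive rounds. For $t\in B$, let $y_t(w)$ be the probability that $A_t=i$ when $i$ bids $0$ before $B$ and $w$ throughout $B$. Let $z_t(w)$ be this probability when $i$ bids $0$ before round $t$ and $w$ in round $t$. Then, for every set $W$ of consecutive positive points of $V_\delta$,
\[
\Bigl|\sum_{t\in B}\sum_{w\in W}\bigl(y_t(w)-z_t(w)\bigr)\Bigr|\le4\ell\gamma^{-\ell}.
\]
\end{lemma}

\begin{proof}
Renumber the rounds so that $B=\{1,\dots,\ell\}$, which only rescales discounted utility. For a value sequence $v$ of ad $i$, let $\Phi(v)$ be its discounted utility under truthful bidding, divided by $\rho_i$. Let $q_t(v)=\Pr[A_t=i]$, which depends only on the coordinates of $v$ up to $t$. Since type $v$ may bid $v'$ and type $v'$ may bid $v$,
\begin{equation}\label{eq:sub}
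\sum_t\gamma^t(v'_t-v_t)\,q_t(v)\le\Phi(v')-\Phi(v)\le\sum_t\gamma^t(v'_t-v_t)\,q_t(v').
\end{equation}

Fix $r\le\ell$ and $\bar w\in V_\delta$. Let $v$ equal $\bar w$ in rounds $1,\dots,r$ and $0$ elsewhere. First move from $0$ to $v$ by raising all $r$ coordinates together in steps of $\delta$. Sum \eqref{eq:sub} over the steps. The upper and lower sums differ by $\delta\sum_{t\le r}\gamma^t(y_t(\bar w)-y_t(0))\le\delta\ell$, so
\[
0\le\sum_{t\le r}\gamma^t\sum_{0<w\le\bar w}y_t(w)-\frac{\Phi(v)-\Phi(0)}{\delta}\le\ell .
\]
Next move from $0$ to $v$ by raising coordinate $r$ to $\bar w$ in steps of $\delta$, then coordinate $r-1$, and so on. While coordinate $t$ is being raised, all earlier coordinates are $0$, so $q_t$ takes the values $z_t(w)$. The same two inequalities therefore hold with $z_t$ in place of $y_t$. Subtracting,
\[
\Bigl|\sum_{t\le r}\gamma^t\sum_{0<w\le\bar w}\bigl(y_t(w)-z_t(w)\bigr)\Bigr|\le\ell .
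\]

Put $d_t=\sum_{w\in W}(y_t(w)-z_t(w))$ and $S_r=\sum_{t\le r}\gamma^td_t$. Two choices of $\bar w$ give $|S_r|\le2\ell$. Summation by parts gives $\sum_td_t=\gamma^{-\ell}S_\ell-\sum_{r<\ell}(\gamma^{-r-1}-\gamma^{-r})S_r$, which is at most $4\ell\gamma^{-\ell}$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
A mechanism on $[0,1]$ restricts to one on $V_\delta$ with the same incentive properties, so we work on $V_\delta$. Fix an integer $1\le\ell\le T/n$ and a number $0<\eps\le\ell^{-1/3}/8$. Let $J=\lfloor n/2\rfloor-1\ge n/5$ and $W=V_\delta\cap[1-\eps/2,1]$, so that $|W|\ge\eps/(2\delta)$.

We draw an instance at random. Divide the first $J\ell$ rounds into $J$ blocks of length $\ell$. Two ads have CTR $1/2$ and value $1$ in all these rounds. Each block also has two \emph{test ads} of its own. Test ad $i$ has CTR $1/2+\chi_i\eps$ for a uniform sign $\chi_i$. With probability $1/2$ it is \emph{active}, and then it has value $w_i$ throughout its block $B_i$, where $w_i$ is uniform on $W$. All these choices are independent. Every other value is $0$, and a leftover ad has CTR $1/2$.

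Let $m_i$ be the expected number of rounds among the first $J\ell$ in which test ad $i$ is shown while its value is $0$. Put
\[
D_i=\sum_{t\in B_i}\bigl(\Pr[A_t=i\mid i\text{ active},\chi_i=1]-\Pr[A_t=i\mid i\text{ active},\chi_i=-1]\bigr).
\]
In each of the first $J\ell$ rounds, $s_t\ge1/2$. With probability $1/16$ both test ads of the block are active with positive sign, and then $s_t\ge(1/2+\eps)(1-\eps/2)\ge1/2+\eps/2$. By IR, the expected revenue is at most the expected total eCPM of the ads shown, which is at most $J\ell/2+\sum_i(\eps D_i/4-m_i/2)$. Summing over the $2J$ test ads, the average regret satisfies
\begin{equation}\label{eq:avg}
\bar R\ge\sum_i\Bigl(\frac{\ell\eps}{64}+\frac{m_i}2-\frac{\eps D_i}4\Bigr).
\end{equation}
We will choose $\ell$ and $\eps$ so that
\begin{equation}\label{eq:D}
D_i\le\ell\eps\sqrt{32m_i}+\ell/64 .
\end{equation}
Since $m_i/2-\ell\eps^2\sqrt{2m_i}\ge-\ell^2\eps^4\ge-\ell\eps/512$, each term of \eqref{eq:avg} is then at least $\ell\eps/128$. Hence $\bar R=\Omega(n\ell\eps)$.

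\emph{Part 1.} Condition on $i$ being active with $\chi_i=1$, an event of probability $1/4$. Then $i$ has at most $4m_i+\ell$ expected impressions before any round of $B_i$. Fact~\ref{fact:kl} gives $D_i\le\ell\eps\sqrt{32m_i}+\ell\eps\sqrt{8\ell}$. Thus \eqref{eq:D} holds for $\ell=\lfloor T/n\rfloor$ and $\eps=1/(256\sqrt\ell)$, and $\bar R=\Omega(\sqrt{nT})$.

\emph{Parts 2 and 3.} Apply Lemma~\ref{lem:paths} for each sign $\chi_i$ and each realization of the other ads. It shows that $D_i$ changes by at most $8\ell\gamma^{-\ell}/|W|$ if, in the term for each round $t$, we let ad $i$ bid $0$ before round $t$. After this change, the run before round $t$ is the run in which $i$ is inactive. Given $\chi_i=1$, ad $i$ has at most $4m_i$ expected impressions in that run. Fact~\ref{fact:kl} now gives
\[
D_i\le\ell\eps\sqrt{32m_i}+16\ell\gamma^{-\ell}\delta/\eps .
\]
Take $\eps=\ell^{-1/3}/8$. Then \eqref{eq:D} holds, and so $\bar R=\Omega(n\ell^{2/3})$, whenever $\delta\ell^{1/3}\le2^{-13}\gamma^\ell$.

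For Part 2, where $\gamma=1$, take $\ell=\lfloor\min\{T/n,(2^{13}\delta)^{-3}\}\rfloor$. If this is zero, then $n/\delta^2=O(n)$ and Part 1 suffices. For Part 3, take $\ell=\lfloor T/n\rfloor$ and restrict the mechanism to a fine enough grid.
\end{proof}

The gain in Theorem~\ref{thm:main} is only of order $\delta$ per round even when the gap is large. This is unavoidable for a global-IC mechanism with small worst-case regret.

\begin{proposition}\label{prop:gain}
Let $\delta\le1/2$. Suppose that an IR and global-IC mechanism on $V_\delta$ has regret at most $R\ge0$ on all static instances. Then there is a static instance with $s_t\ge1/2$ and $\zeta_t\ge1/16$ on which $R_T\ge-4\delta T-8R$.
\end{proposition}

\begin{proof}
We use the discrete form of the argument of \citet{M81}. Let all CTRs be $1$ and let $K=\lfloor1/(2\delta)\rfloor+1\ge2$. Ads $1$ and $2$ have static values $v_i=1-\delta k_i\ge1/2$, where $k_1,k_2$ are independent and uniform on $\{0,\dots,K-1\}$. All other values are $0$.

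Fix the other ad's value, and let $x_i(w)$ be the expected number of clicks of ad $i$ when it always bids $w$. Chaining the constraints against bidding one step lower, and using IR, type $v_i$ has total utility at least $\delta\sum_{1/2\le w<v_i}x_i(w)$. Averaged over $v_i$, its payment is therefore at most $\E[(2v_i-1)x_i(v_i)]$. So the average revenue is at most $T\,\E[2\max_iv_i-1]$.

Since $\E\min_ik_i=(K-1)(2K-1)/(6K)$ and $\E\max_ik_i=K-1-\E\min_ik_i$, we have
\[
\E\bigl[2\max\{v_1,v_2\}-1-\min\{v_1,v_2\}\bigr]=\frac{\delta(K-1)}{2K}\le\frac\delta2 .
\]
Thus the average regret is at least $-\delta T/2$. The gap is at most $1/2$ and has mean $\delta(K^2-1)/(3K)\ge\delta K/4\ge1/8$, so it is at least $1/16$ with probability at least $1/8$. If the regret were below $-4\delta T-8R$ on all of these instances, the average would be below $-\delta T/2$.
\end{proof}

\section{Myopic Advertisers with Real Valuation}\label{sec:myopic}

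Finally we return to the setting of the main theorem of \citet{FLZ23}, with $V=[0,1]$. Algorithm~\ref{alg:myopic} modifies their auction in two ways. It uses the estimates of Section~\ref{sec:model}, and it uses the first bids as reserve prices until some bid changes.

\begin{algorithm}[ht]
\caption{UCB auction with first-bid reserves}\label{alg:myopic}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State If $t\ge2$ and all earlier bid profiles are equal, set $r_i=b_{i,1}$ for all $i$. Otherwise set $r_i=0$.
\State Collect bids. Let $i$ maximize $\trho_{i,t}b_{i,t}$, with ties broken by index.
\State Let $\theta_t=\max_{j\ne i}\trho_{j,t}b_{j,t}/\trho_{i,t}$.
\State If $b_{i,t}\ge r_i$, show ad $i$ at price $\max\{\theta_t,r_i\}$. Otherwise show nothing.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:myopic}
Algorithm~\ref{alg:myopic} is IR and stage-IC, and $R_T\le23\sqrt{nT}$ for all CTRs and values. If the values are static with gap $\zeta>0$, then
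\[
R_T\le-\zeta T+O\Bigl(\min\Bigl\{\sqrt{nT},\ \frac n\zeta\ln\Bigl(e+\frac{T\zeta^2}n\Bigr)\Bigr\}\Bigr).
\]
\end{theorem}

The first bound is optimal by Theorem~\ref{thm:lb}. The coefficient of $\zeta T$ is optimal because an IR mechanism earns at most $a_t$ in round $t$.

\begin{proof}
Given the history, each ad faces a threshold that does not depend on its current bid, and pays that threshold when it wins. This gives IR and stage-IC.

The slot can be empty only in the first round in which the bid profile changes. In every other round, $\theta_t\le b_{A_t,t}\le1$, so
\[
\rho_{A_t}\pi_t\ge\trho_{A_t,t}\theta_t-Y_t\ge s_t-Z_{i_t}-Z_{j_t}-Y_t .
\]
The last step holds because $\trho_{A_t,t}\theta_t$ is the second highest score, which is at least the smaller of the scores of $i_t$ and $j_t$. Lemma~\ref{lem:index} gives $R_T\le1+22\sqrt{nT}$.

Now let the values be static and let ad $1$ have the highest eCPM. From round $2$ on, the winner pays its value. Hence $R_T+\zeta T\le1+\E\sum_t\Delta_t$, where $\Delta_t=\rho_1v_1-\rho_{A_t}v_{A_t}$. Since $A_t$ has the highest score, $\Delta_t\le Z_1+Y_t$, and so $\E\sum_t\Delta_t\le17\sqrt{nT}$. Moreover, $\Delta_t$ is either $0$ or at least $\zeta$, so
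\[
\Delta_t\le2(\Delta_t-\zeta/2)_+\le2(Z_1-\zeta/4)_++2(Y_t-\zeta/4)_+ .
\]
Lemma~\ref{lem:index} with $x=\zeta/4$ gives the logarithmic bound.
\end{proof}

\begin{remark}\label{rem:adaptive}
The regret bound of Theorem~\ref{thm:main} and the worst-case bound of Theorem~\ref{thm:myopic} use that values are fixed in advance only to estimate $\E Z_{i_t}$ and $\E Z_{j_t}$. If the values of round $t$ may depend on earlier rounds, take $\tau=T$ and use $Z_{i_t},Z_{j_t}\le x+\sum_i(Z_i-x)_+$. Lemma~\ref{lem:index} with $x=\sqrt{n\ln(en)/T}$ then gives both bounds, in expectation over the values, with $O(\sqrt{nT\ln n})$ in place of $O(\sqrt{nT})$. (If $x>1$ they are trivial.) So the improvement over \citet{ZL24} also holds against their adaptive adversary.
\end{remark}

\section{Conclusions and Future Work}

Square-root regret and negative regret in pay-per-click auctions do not require myopic advertisers. With exact truthfulness, fully patient advertisers and values on a grid of step $\delta$, the minimax regret is $\sqrt{nT}+\min\{n/\delta^2,\ n^{1/3}T^{2/3}\}$ up to logarithmic factors in the second term. Up to logarithms, the square-root rate thus survives down to $\delta=(n/T)^{1/4}$, and the rate $T^{2/3}$ sets in at $\delta=(n/T)^{1/3}$.

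We leave three questions. The first is to close the logarithmic gap. The second is whether a deterministic mechanism can do as well, since our incentives rely on the coin in tie rounds. The third is whether truthfulness can be made strict at the same regret. In our mechanism a contender in a tie round is indifferent between bidding her value and staying out.

\appendix

\section{Standard Facts}\label{app:facts}

We write $\kl(q,\rho)$ for the Kullback--Leibler divergence between Bernoulli distributions.

\begin{fact}[\citealp{H63}]\label{fact:hoeffding}
Let $S_k$ be the sum of the first $k$ terms of an independent Bernoulli$(\rho)$ sequence. For $y>0$ and either sign,
\[
\Pr\Bigl[\max_{k\le m}\pm(S_k-k\rho)\ge y\Bigr]\le e^{-2y^2/m},
\qquad
\Pr\Bigl[\bigl|\sqrt{S_k/k}-\sqrt\rho\bigr|\ge y\Bigr]\le2e^{-ky^2}.
\]
\end{fact}

The second inequality is the Chernoff bound $e^{-k\kl(q,\rho)}$ for each tail, combined with the Hellinger bound $\kl(q,\rho)\ge(\sqrt q-\sqrt\rho)^2$.

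\begin{fact}\label{fact:kl}
Let two instances have the same bids and differ only in that $\rho_i=1/2+\eps$ in the first and $\rho_i=1/2-\eps$ in the second, where $\eps\le1/4$. If ad $i$ has $m$ expected impressions before round $t$ in the first, then the two probabilities of $A_t=i$ differ by at most $\eps\sqrt{8m}$. The same holds after averaging over a common distribution of the bids and the other CTRs.
\end{fact}

\begin{proof}
By the chain rule \citep[Lemma~15.1]{LS20}, the divergence between the two laws of the history before round $t$ is $m\kl(1/2+\eps,1/2-\eps)\le16m\eps^2$. Apply Pinsker's inequality, and then Jensen's inequality for the last sentence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
We use the peeling argument of \citet{AB09}. Let $y>0$ and $K\in\{1,2,4,\dots\}$. If $\rho_i-\trho_i(k)>y$ for some $k\in[K,2K)$, then
\[
k\bigl(\rho_i-\hrho_i(k)\bigr)\ge Ky+\sqrt{K\ln(1+\tau/(2K))}.
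\]
By Fact~\ref{fact:hoeffding} with $m=2K$, this has probability at most $(2K/\tau)e^{-Ky^2}$. Since $Ke^{-Ky^2}\le2\int_{K/2}^Ke^{-zy^2}dz$, summing over $K$ gives $\Pr[Z_i>y]\le4/(\tau y^2)$. Integrating over $y>x$ proves the first bound.

For the second, each pair $(i,k)$ occurs at most once as the ad shown and its number of earlier impressions. So it suffices to bound $\sum_{k\ge0}\E(\trho_i(k)-\rho_i-x)_+$ for one ad. The term $k=0$ is at most $1\le1/x$. We split the other terms into a sampling error and a bonus. For the sampling error,
\[
\sum_{k\ge1}\E\bigl(\hrho_i(k)-\rho_i-x/2\bigr)_+\le\int_{x/2}^\infty\sum_{k\ge1}e^{-2ky^2}dy\le\int_{x/2}^\infty\frac{dy}{2y^2}=\frac1x .
\]
If $\beta_k>y$, then either $ky^2\le1$ or $ky^2<\ln(1+\tau y^2)$. Hence at most $\ln(e+\tau y^2)/y^2$ indices have $\beta_k>y$. For $y\ge x/2$ we have $\ln(e+\tau y^2)\le\ln(e+\tau x^2)+2\ln(2y/x)$, so
\[
\sum_{k\ge1}(\beta_k-x/2)_+\le\int_{x/2}^\infty\frac{\ln(e+\tau y^2)}{y^2}\,dy\le\frac{2\ln(e+\tau x^2)+4}{x}.
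\]
The three contributions total at most $8\ln(e+\tau x^2)/x$. For the last assertion take $x=\sqrt{n/T}$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:coarse}}

By Fact~\ref{fact:hoeffding}, each of the at most $T$ pairs $(j,k)$ with $1\le k\le T/n$ fails with probability at most $2/T^2$. So $\Pr[\cE]\ge1-2/T$. On $\cE$, no intersection in the definition of the intervals is empty, and $L_j(N)\le\rho_j\le U_j(N)$ for all $N\le T$.

We claim that on $\cE$,
\begin{equation}\label{eq:resolved}
U_j(N)\le\lambda L_j(N)\qquad\text{whenever $j$ is resolved at $N\le T$.}
\end{equation}
The interval of a resolved ad never changes, so we may assume that $N$ is the first index at which $j$ is resolved. Then $I_j(N)\subseteq C_j(k)$ for $k=\lfloor N/n\rfloor$. Since $\sigma(N)<1$, we have $k\ge1$, and hence $N+1\le2nk$. Therefore
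\[
\sqrt{U_j(N)}-\sqrt{L_j(N)}\le\sqrt{\frac{8\ln T}k}\le\sqrt{\frac{16n\ln T}{N+1}}=\frac\delta{32}\sqrt{\sigma(N)}<\frac\delta{32}\sqrt{U_j(N)} .
\]
Now \eqref{eq:resolved} follows from \eqref{eq:lambda}.

At index $N_i$, an unresolved ad $j$ has $U_j(N_i)v_{j,t}\le\sigma(N_i)$, and a resolved one has $U_j(N_i)v_{j,t}\le\lambda e_j$. Together with $U_j(N_i)\ge\rho_j$ this gives \eqref{eq:c}. If $e_i>\sigma(N_i)$, then $U_i(N_i)\ge\rho_i>\sigma(N_i)$, so $i$ is resolved at $N_i$. This gives \eqref{eq:L}. \qed

\subsection{Proof of Lemma~\ref{lem:ordinary}}

Drop the index $t$ from values, estimates and eCPMs, and relabel so that $i_t=1$ and $j_t=2$. The conditioning fixes every $c_i$, $f_i$ and $Q_i$. Only $\xi_t$ and the fair coin remain random. Since the round is not low,
\begin{equation}\label{eq:notlow}
\sigma(N_i)\le f_i<a/\lambda^3\qquad\text{for all }i .
\end{equation}

\paragraph{Case 1: $v_1>Q_1$.}
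Ad $1$ is not paused with probability $\min\{1,c_1/f_1\}$. By Lemma~\ref{lem:feasible} it is then shown at price $Q_1$. Using \eqref{eq:c} and \eqref{eq:L}, the expected revenue is at least
\[
\min\{1,c_1/f_1\}\cdot\rho_1\cdot\frac{\lambda\max\{c_1,f_1\}}{L_1(N_1)}\ge\lambda c_1\ge\lambda s\ge g_t .
\]

\paragraph{Case 2: $v_1\le Q_1$.}
By \eqref{eq:notlow} and \eqref{eq:L}, $L_1(N_1)v_1\ge a/\lambda$. Hence $\max\{c_1,f_1\}\ge a/\lambda^2$. Both $f_1$ and $\sigma(N_1)$ are smaller than $a/\lambda^2$, so \eqref{eq:c} forces
\[
s\ge a/\lambda^3 .
\]
Every ad therefore has $c_i\ge s>f_i$, and no ad is paused. Ad $1$ does not bid above its quote, by assumption. Every other ad has $c_i\ge a$, so $P_i\ge\lambda a/\rho_i>v_i$. Thus the round is a tie round.

For $i\in\{1,2\}$ we have $c_i\le\lambda a$ by \eqref{eq:c}. Since $\rho_iv_i\ge s>\sigma(N_i)$, we also have $L_i(N_i)v_i\ge s/\lambda\ge a/\lambda^4$ by \eqref{eq:L}. Consequently
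\[
P_i=\frac{\lambda c_i}{L_i(N_i)}\le\lambda^6v_i\le(1+\delta/2)\,v_i ,
\]
and both ads are contenders. The algorithm therefore selects two ads, whose scores sum to at least $\trho_1v_1+\trho_2v_2$. The ad shown pays its value, so $\rho_{A_t}\pi_t+Y_t$ is at least its score. Averaging over the coin,
\[
\E[\rho_{A_t}\pi_t+Y_t]\ge\frac{\trho_1v_1+\trho_2v_2}2\ge\frac{a+s}2-\frac{Z_1+Z_2}2\ge g_t-Z_1-Z_2 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:low}}

Condition on the tapes and on the first $t-1$ rounds, and put $x=\max\{1,a_t/\bar\sigma_t\}$. The distribution of $G_t$ gives
\[
\Pr[t\text{ is low}]\le(\lambda^3/x)^\kappa\le5x^{-\kappa}.
\]
Let $M_t$ be the event that $\min_iN_i$ increases in round $t$. Every ad with the smallest clock has $f_i=G_t\bar\sigma_t$, and $c_i\le\lambda x\bar\sigma_t$ by \eqref{eq:c}. So all of these ads are paused when $\xi_tG_t>\lambda x$. It follows that
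\[
\Pr[M_t]\ge\Pr[\xi_tG_t>\lambda x]=\int_0^1\Bigl(\frac z{\lambda x}\Bigr)^\kappa dz=\frac{(\lambda x)^{-\kappa}}{\kappa+1}.
\]
Since $\lambda^{4\kappa}\le5$, we obtain $\Pr[t\text{ is low}]\le5(\kappa+1)\Pr[M_t]$.

Let $h=(T/n)^{1/(2\kappa)}$. If $x>h$ we use $a_t\le1$ and the first bound on $\Pr[t\text{ is low}]$. If $x\le h$ we use $a_t\le h\bar\sigma_t$ and the second. In both cases,
\[
a_t\Pr[t\text{ is low}]\le5h^{-\kappa}+5(\kappa+1)\,h\,\bar\sigma_t\Pr[M_t].
\]
The smallest clock leaves each value at most once, so
\[
\sum_t\bar\sigma_t\ind{M_t}\le\sum_{N=0}^{T-1}\sigma(N)=O(n\delta^{-2}\ln^2T).
\]
Averaging over the past and summing over $t$, we get
\[
\E\sum_ta_t\ind{t\text{ is low}}\le5\sqrt{nT}+O\bigl(h\,n\delta^{-2}\ln^3T\bigr).
\]
If $1/\delta\ge\ln T$, then $\kappa=6\ln T$ and $h\le2$, and we are done. Otherwise $\kappa=6/\delta\ge6$ and $\delta^{-2}\le\ln^2T$. In that case
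\[
h\,n\delta^{-2}\ln^3T\le(T/n)^{1/12}\,n\ln^5T=\bigl(\sqrt{nT}\bigr)^{1/6}\bigl(n\ln^6T\bigr)^{5/6}\le\sqrt{nT}+n\ln^6T ,
\]
which completes the proof. \qed

\end{document}
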